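# A UNIFORM EXPONENTIAL INEQUALITY FOR COUNTING PROCESSES, WITHOUT ADAPTIVE TRUNCATION

Claude

*Autonomous unpublished manuscript*

We give a short proof of the uniform inequality of van de Geer (1995) for $\int g\,d(N-A)$. Here $N$ is a counting process with continuous compensator $A$, and $g$ ranges over a class of predictable processes that have a common lower bound and satisfy a bracketing entropy condition. The upper tail is handled by chaining along decreasing upper brackets, and the lower tail along increasing lower brackets. Every link then has a fixed sign and is sub-Gaussian in the one direction that matters, so adaptive truncation is not needed. The argument gives explicit constants and also applies in discrete time.

*AMS subject classifications.* Primary 60E15; secondary 60G55.

*Key words and phrases.* Bracketing, chaining, counting process, entropy, exponential inequality, martingale.

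## 1. Introduction.

Maximal inequalities under $L_2$ bracketing conditions are commonly proved by the adaptive truncation method of Bass (1985) and Ossiander (1987). Van de Geer (1995, Theorem 3.1) carried this method over to counting processes, and used the resulting inequality to find rates of convergence for maximum likelihood estimators. Related martingale results are in Nishiyama (2000), van de Geer (2000, Theorem 8.13) and van Handel (2011, Appendix A). The method has been streamlined several times [see Pollard (2002), Massart (2007, Theorem 6.8) and van de Geer and Lederer (2013)]. Talagrand (2005, Theorem 2.7.11) recast it as a decomposition theorem, which Gaïffas and Guilloux (2009) applied to counting processes.

These arguments truncate because the links of a chain are small only in $L_2$, whereas Bernstein's inequality also asks for control of their large values. However, a sum of independent nonnegative variables has a sub-Gaussian *lower* tail under a second moment condition alone [see, e.g., Maurer (2003)]. Our observation is that, with brackets, no other tail of the links has to be considered. If a function is approximated from above by a decreasing sequence, all links are nonpositive, and ordinary chaining bounds its upward deviation. Downward deviations are bounded by a second chain, coming from below.

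In this way we prove Theorem 3.1 of van de Geer (1995) under its original assumptions, using none of the lemmas of that paper. The ingredients are classical: an exponential supermartingale, the one-sided tail bound just mentioned, chaining as in Dudley (1967), and the nesting of brackets by running minima and maxima, which also occurs in the original proof. What we have not found in the literature is their combination to dispense with adaptive truncation.

Section 2 provides the bounds for a single integrand, and Section 3 states the uniform inequality. Discrete time is treated in Section 4, and Section 5 compares the argument with the original one. Lemma 2.1 and Theorem 3.1 are proved in the Appendix.

## 2. One-sided martingale inequalities.

We work on a probability space $(\Omega,\mathscr F,\mathbb P)$ with a filtration satisfying the usual conditions. Let $\{N_t\}_{t\ge0}$ be a counting process whose compensator $\{A_t\}_{t\ge 0}$ is continuous. Fix a time $0<T\le\infty$, a constant $0<\sigma_T<\infty$ and a measurable set
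$$B\subset\{A_T\le\sigma_T^2\}.$$
For a real-valued predictable process $f$, write
$$M(f)=\int_0^T f\,d(N-A),\qquad \|f\|^2=\int_0^T f^2\,dA .$$
All integrals are pathwise, and $\|f\|$ is random. With $\tau=\inf\{t:A_t>\sigma_T^2\}$ we have $\mathbb EN_\tau=\mathbb EA_\tau\le\sigma_T^2$. After removing one null set, we may thus assume that $N_T<\infty$ on $B$. In particular, $M(f)$ is well defined and finite on $B\cap\{\|f\|<\infty\}$.

Let $\psi(y)=e^y-1-y$. The following lemma is a standard consequence of the exponential formula for counting processes [see, e.g., Brémaud (1981)]. Its short proof is included in the Appendix.

**LEMMA 2.1.** *For every predictable $f$ and every $x>0$,*
$$\mathbb P\left(\left\{M(f)>2x\ \text{ and }\int_0^T\psi(f)\,dA\le x\right\}\cap B\right)\le e^{-x}. \tag{2.1}$$

From now on, fix $0\le L<\infty$ and put $K=e^L$. Taylor's formula gives $\psi(y)\le\frac12y^2e^{y\vee0}$. Hence
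$$\psi(\lambda y)\le\tfrac12\lambda^2y^2,\qquad y\le0,\ \lambda>0. \tag{2.2}$$
Next, $y^2e^y\le4e^y\sinh^2(y/2)=(e^y-1)^2$, and $|y|\le y+2L$ when $y\ge-L$. Hence also
$$\psi(\pm\lambda y)\le\tfrac12\lambda^2y^2e^{|y|}\le\tfrac12\lambda^2K^2(e^y-1)^2,\qquad y\ge-L,\ 0<\lambda\le1. \tag{2.3}$$

**COROLLARY 2.2.** *Let $f$ be predictable and let $r,x>0$.*

(i) *If $f\le0$, then*
$$\mathbb P\bigl(\{M(f)>r\sqrt{2x}\ \text{ and }\ \|f\|\le r\}\cap B\bigr)\le e^{-x}.$$

(ii) *If $f\ge-L$ and $2x\le r^2$, then for either choice of sign,*
$$\mathbb P\bigl(\{\pm M(f)>r\sqrt{2x}\ \text{ and }\ K\|e^f-1\|\le r\}\cap B\bigr)\le e^{-x}.$$

PROOF. Take $\lambda=\sqrt{2x}/r$, so that $\lambda r\sqrt{2x}=2x$ and $\frac12\lambda^2r^2=x$. For (i), apply Lemma 2.1 to $\lambda f$ and use (2.2). For (ii), apply it to $\pm\lambda f$ and use (2.3), noting that $\lambda\le1$. □

Part (i) involves no uniform bound on $|f|$ and no restriction on $x$. It will be used for all links of the chain. Part (ii) is needed only for the starting point.

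## 3. The uniform inequality for counting processes.

Denote by $\Lambda$ the set of predictable processes that are bounded below by $-L$, and let $\mathscr G\subset\Lambda$. Distances are measured by
$$d_T(g,\tilde g)=\frac1{\sqrt2}\,\|e^g-e^{\tilde g}\| .$$
We use the notion of entropy introduced by van de Geer (1995).

**DEFINITION 3.1** (Entropy with bracketing). Let $\delta,b>0$. A *$\delta$-bracketing* of $\mathscr G$ is a finite list of pairs $[l,u]$ with $l,u\in\Lambda$, together with a nonrandom assignment of one listed pair to each $g\in\mathscr G$, such that the pair assigned to $g$ satisfies:

(i) $l_t\le g_t\le u_t$ for all $t$, on $B$;

(ii) $d_T(l,u)\le\delta$ on $\{d_T(g,0)\le b\}\cap B$.

Write $\mathcal N(\delta,b,B)$ for the length of a shortest such list, or $\infty$ if there is none. By an *entropy* of $\mathscr G$ we mean any function $H(\delta,b,B)\ge1\vee\log\mathcal N(\delta,b,B)$ that is measurable in $\delta$.

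REMARK 3.1. The original definition takes $H$ to be continuous, which we do not need. The function $H$ need not be monotone either, but $\mathcal N(\delta,b,B)$ is always nonincreasing in $\delta$.

REMARK 3.2. If the set in (3.2) below is not measurable, $\mathbb P$ is to be read as outer probability.

**THEOREM 3.1** [van de Geer (1995), with explicit constants]. *Let $N$ be a counting process with continuous compensator $A$, let $B\subset\{A_T\le\sigma_T^2\}$ be measurable, and let $H$ be an entropy of $\mathscr G\subset\Lambda$. Set*
$$C_1=64e^L,\qquad C_2=16e^L,\qquad C_3=2,\qquad C_4=1024e^{2L}.$$
*If $b>0$ and $0\le\varepsilon\le1$ satisfy*
$$\frac{\varepsilon b^2}{C_1}\ge\left(\int_{(\varepsilon b^2/(C_2\sigma_T))\wedge(b/8)}^{b}\sqrt{H(x,b,B)}\,dx\right)\vee b, \tag{3.1}$$
*then*
$$\mathbb P\left(\left\{\left|\int_0^Tg\,d(N-A)\right|\ge\varepsilon b^2\text{ and }d_T(g,0)\le b\text{ for some }g\in\mathscr G\right\}\cap B\right)\le C_3\exp\left[-\frac{\varepsilon^2b^2}{C_4}\right]. \tag{3.2}$$

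The proof, given in the Appendix, rests on one identity. Let $u_0,\dots,u_I$ be the upper brackets of $g$ at successively finer scales, and let $v_i=u_0\wedge\dots\wedge u_i$. Then
$$g=u_0+\sum_{i=1}^I(v_i-v_{i-1})+(g-v_I), \tag{3.3}$$
and on $B$ every term after the first is nonpositive. Corollary 2.2(ii) bounds $M(u_0)$ from above, and Corollary 2.2(i) does the same for each link. In the last term, the integral with respect to $N$ can simply be dropped.

## 4. The uniform inequality for discrete time.

Let $X_1,\dots,X_n$ take values in $(\mathscr X,\mathscr A)$ and be adapted to a filtration $\{\mathscr F_t\}_{t=0}^n$. Suppose that $X_t$ has a regular conditional distribution $P_t$ given $\mathscr F_{t-1}$. Call $f=\{f_t(\omega,z)\}$ predictable if each $f_t$ is $\mathscr F_{t-1}\otimes\mathscr A$-measurable. In Sections 2 and 3, read
$$\int_0^Tf\,dN=\sum_{t=1}^nf_t(X_t),\qquad\int_0^Tf\,dA=\sum_{t=1}^n\int f_t\,dP_t, \tag{4.1}$$
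and let inequalities between predictable functions refer to all $t$ and all $z\in\mathscr X$.

**THEOREM 4.1.** *With these conventions, $\sigma_T^2=n$ and any measurable $B$, condition (3.1) implies (3.2) for every $\mathscr G\subset\Lambda$, $b>0$ and $0\le\varepsilon\le1$, with the same constants.*

PROOF. For bounded predictable $f$,
$$\mathbb E\bigl(e^{f_t(X_t)}\mid\mathscr F_{t-1}\bigr)=1+\int(e^{f_t}-1)\,dP_t\le\exp\int(e^{f_t}-1)\,dP_t .$$
Successive conditioning gives inequality (A.1) of the Appendix, and Lemma 2.1 follows from (A.1) as shown there. Apart from that lemma, the proofs of Corollary 2.2 and Theorem 3.1 use only that $dN$ and $dA$ are nonnegative measures and that, on $B$, the first is a finite sum of point masses and the second has mass at most $\sigma_T^2$. This is true for (4.1). □

## 5. Concluding remarks.

The proof in van de Geer (1995) follows a single chain, made of lower brackets, and bounds the martingale integral of each link in absolute value. It therefore has to control the heavy tail of each link as well as the light one. This is done with a truncation level for each scale and a predictable index at which the chain is stopped. The stopped terms require bias estimates, and five probabilities are then bounded separately. With one chain for each tail, these steps are replaced by (3.3) and a union bound.

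The Bernstein inequalities for general martingales in that paper (its Lemmas 2.1 and 2.2) are neither used nor reproved here. Its passage from the uniform inequality to Hellinger rates for maximum likelihood estimators is unaffected. In that application $L=\frac12\log2$, so that $K=\sqrt2$.

## APPENDIX

PROOF OF LEMMA 2.1. First let $f$ be bounded, and put
$$Z_t=\exp\left(\int_0^tf\,dN-\int_0^t(e^f-1)\,dA\right).$$
Since $A$ is continuous and a jump of $N$ multiplies $Z$ by $e^f$, we have $dZ=Z_-(e^f-1)\,d(N-A)$. So $Z$ is a nonnegative local martingale starting at 1. By Fatou's lemma, which also covers $T=\infty$, we get $\mathbb E(1_BZ_T)\le1$, that is,
$$\mathbb E\left[1_B\exp\left(M(f)-\int_0^T\psi(f)\,dA\right)\right]\le1. \tag{A.1}$$

For general $f$, let $B'=B\cap\{\int_0^T\psi(f)\,dA\le x\}$. On $B'$, both $\psi(f)$ and $|f|\le1+\psi(f)$ are $dA$-integrable, and $N_T<\infty$. Apply (A.1) to $f1\{|f|\le m\}$ and let $m\to\infty$. Dominated convergence along each path in $B'$, followed by Fatou's lemma, gives $\mathbb E[1_{B'}e^{M(f)-x}]\le1$. Markov's inequality now yields (2.1). □

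PROOF OF THEOREM 3.1. *The scales.* By (3.1), $\varepsilon>0$. Put
$$s=\frac{\varepsilon b}{32K},\qquad\delta_i=2^{-i}b,\qquad r_i=2\sqrt2\,K\delta_i,\qquad I=\min\left\{i\ge0:\delta_i\le\frac{\varepsilon b^2}{4K\sigma_T}\right\}.$$
The right-hand side of (3.2) is then $2e^{-s^2}$. For $0\le i\le I$, let
$$H_i=1\vee\log\mathcal N(\delta_i,b,B),\qquad x_i=s^2+2(H_0+\dots+H_i).$$
If $I=0$, then $\delta_{I+1}=b/2$. Otherwise $\delta_{I+1}=\delta_{I-1}/4>\varepsilon b^2/(C_2\sigma_T)$. In both cases $\delta_{I+1}$ exceeds the lower limit of integration in (3.1). Since $H_i\le H(x,b,B)$ for $x\le\delta_i$,
$$\sum_{i=0}^I\delta_i\sqrt{H_i}\le2\int_{\delta_{I+1}}^b\sqrt{H(x,b,B)}\,dx\le bs .$$
In particular, all $H_i$ are finite and $H_0\le s^2$, so that $2x_0\le6s^2\le r_0^2$. Using $\sqrt{x_i}\le s+\sqrt2\sum_{k\le i}\sqrt{H_k}$ and $\sum_{i\ge k}\delta_i=2\delta_k$, we also obtain
$$\sum_{i=0}^Ir_i\sqrt{2x_i}=4K\sum_{i=0}^I\delta_i\sqrt{x_i}\le4K(2+2\sqrt2)\,bs\le\tfrac58\varepsilon b^2. \tag{A.2}$$

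*The chain.* For $0\le i\le I$, fix a shortest $\delta_i$-bracketing, and let $[l_i,u_i]$ be the pair it assigns to $g\in\mathscr G$. Write $B_g=\{d_T(g,0)\le b\}\cap B$. Because $|y-z|\le K|e^y-e^z|$ for $y,z\ge-L$, we have
$$\|u_i-l_i\|\le\sqrt2\,K\delta_i=r_{i+1}\qquad\text{on }B_g. \tag{A.3}$$
On $B_g$, both $l_0$ and $u_0$ lie within $d_T$-distance $b$ of $g$, and hence within $2b$ of 0. Thus
$$K\|e^{u_0}-1\|\le r_0\quad\text{and}\quad K\|e^{l_0}-1\|\le r_0\qquad\text{on }B_g. \tag{A.4}$$
Define the predictable processes
$$v_i=u_0\wedge\dots\wedge u_i,\qquad f_0=u_0,\qquad f_i=v_i-v_{i-1}\quad(1\le i\le I).$$
For $i\ge1$ we have $f_i\le0$ everywhere, and $l_{i-1}\le g\le v_i\le v_{i-1}\le u_{i-1}$ on $B$. So by (A.3),
$$\|f_i\|\le r_i\qquad\text{on }B_g,\quad1\le i\le I. \tag{A.5}$$
Likewise, $0\le v_I-g\le u_I-l_I$ on $B$. Dropping the integral with respect to $N$ and applying the Cauchy–Schwarz inequality, we find that on $B_g$,
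$$M(g-v_I)\le\int_0^T(v_I-g)\,dA\le\sqrt2\,K\delta_I\sigma_T\le\tfrac{\sqrt2}4\varepsilon b^2<\tfrac38\varepsilon b^2. \tag{A.6}$$

*The union bound.* Suppose that, for some $g\in\mathscr G$, the event $B_g$ occurs and $M(g)\ge\varepsilon b^2$. Since $M(g)=\sum_{i=0}^IM(f_i)+M(g-v_I)$, it follows from (A.2) and (A.6) that
$$M(f_i)>r_i\sqrt{2x_i}\qquad\text{for some }0\le i\le I.$$
In view of (A.4) and (A.5), the event in Corollary 2.2 then occurs for $(f,r,x)=(f_i,r_i,x_i)$. It is the event of part (ii) if $i=0$, and that of part (i) if $i\ge1$.

The process $f_i$ is determined by the pairs assigned to $g$ at levels $0,\dots,i$, and these assignments are nonrandom. As $g$ varies, $f_i$ therefore ranges over a fixed family of at most $\exp(H_0+\dots+H_i)$ processes. Since $H_k\ge1$ for all $k$,
$$\begin{aligned}\mathbb P\Bigl(\bigcup_{g\in\mathscr G}\bigl(\{M(g)\ge\varepsilon b^2\}\cap B_g\bigr)\Bigr)&\le\sum_{i=0}^I\exp(H_0+\dots+H_i-x_i)\\&\le e^{-s^2}\sum_{i=0}^\infty e^{-(i+1)}\le e^{-s^2}.\end{aligned} \tag{A.7}$$

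*The other tail.* Repeat the construction of the chain with $(-g,-u_i,-l_i)$ in place of $(g,l_i,u_i)$, keeping the sets $B_g$. The widths $u_i-l_i$ do not change and the links are again nonpositive, so (A.5) and (A.6) hold for the new chain. Its starting point is $f_0=-l_0$, which is covered by (A.4) and Corollary 2.2(ii) with the minus sign. Hence (A.7) also holds with $-M(g)$ in place of $M(g)$. Adding the two bounds gives (3.2). □
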